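# A Fixed Set of Fourier Modes Determines a Generic Unforced Navier–Stokes Flow on the Periodic Square and on Almost Every Periodic Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the observability of the unforced periodic Navier–Stokes equations, for mean-zero global strong solutions, through their generalized Koopman eigenfunctions. On the square, the eigenvalue multiplicities are unbounded, and no finite set of linear measurements distinguishes all states. We prove that 144 real Fourier coefficients, known exactly on any time interval, nevertheless distinguish each state in an explicit open dense set from every other state. On almost every three-dimensional box, 52 coefficients do the same for a residual set of states. The measured modes do not depend on the viscosity or on the size of the state. On almost every rectangle, two complex modes determine each state in an open dense set up to the half-period translation that preserves them.

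*Keywords:* Nonlinear observability; Koopman operator; Symmetry; Navier–Stokes equations

## 1 Introduction

How many quantities must be recorded to recover the state of a system? For a diagonalizable linear system, one needs at least the largest eigenvalue multiplicity, also in infinite dimensions [2]. Symmetry is a common cause of multiplicity, and simulations indicate that it also affects nonlinear observability [3].

Mesbahi, Bu and Mesbahi [1] carry this reasoning to nonlinear systems. They expand the state in Koopman eigenfunctions and apply the linear rank test to the resulting system. They identify two obstructions: a multiplicity larger than the number of measurements, and a symmetry shared by the dynamics and the measurements. These criteria concern the existence of indistinguishable states. They leave open whether a typical state can be recovered, and whether symmetry explains all the remaining ambiguity.

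The Navier–Stokes equations are a demanding test of both questions. On the periodic square their multiplicities are unbounded. If finitely many Fourier modes are measured, the linearization at rest reveals nothing about the others.

Several earlier results involve finitely many modes. Determining modes fix the long-time behavior of a forced flow, and the bounds on their number grow with the Grashof number [4, 5]. They do not fix the initial state. Identifiability for the forced planar equations is studied in [6]. A fixed set of modes suffices for approximate controllability [7, 8] and for nondegeneracy of the Malliavin matrix [9], but those arguments use a control or a noise. For linear equations, generic recovery from a single passive observation on an open set is proved in [10]. We know of no earlier exact recovery of unforced flows from a fixed finite set of modes.

We prove three results for unforced, mean-zero, global strong solutions. In each, the measurements are known exactly on an arbitrary time interval, and the competing solution need not be generic.

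- On almost every box, the modes with $|k|_\infty=1$ determine an open dense set of states in dimension two, and a residual set in dimension three (Theorem 1).
- On the square, the modes with $|k|_\infty\le6$ and $|k|_1\le9$ determine an explicit open dense set of states (Theorem 2).
- On almost every rectangle, the modes $(1,1)$ and $(1,-1)$ determine an open dense set of states up to a half-period translation (Theorem 3).

Our starting point is the asymptotic expansion of Foias and Saut [11]. Products of Koopman eigenfunctions carry each hidden mode into the measured ones, and we isolate one such product in the output. On the square, arbitrarily many hidden modes first appear at the same decay rate. We separate them by the powers of $t$ that resonances produce.

§2 describes the system and its Koopman coordinates. §3 treats almost every box. §4 treats the square and symmetric measurements. Examples and concluding remarks follow in §5 and §6.

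## 2 Preliminaries

Wave vectors belong to $\mathbb Z^d\setminus\{0\}$, with $d\in\{2,3\}$. The dot product is bilinear, $e_i$ are the coordinate vectors, and $j\times l=j_1l_2-j_2l_1$.

### 2.1 Observability

Consider the unforced Navier–Stokes equations with viscosity $\nu>0$ and zero mean on a periodic box with sides $L_i$. Multiply the $i$th coordinate and velocity component by $2\pi/L_i$, and write the velocity as $u=\mathrm i\sum u_ke^{\mathrm ik\cdot x}$, with $k\cdot u_k=0$. Put $\alpha_i=\nu(2\pi/L_i)^2$ and $\lambda_k=\sum\alpha_ik_i^2$. The equations become

$$\dot u_k+\lambda_ku_k=\sum_{j+l=k}(u_j\cdot l)P_ku_l,\qquad P_kv=v-\frac{k\cdot v}{\lambda_k}(\alpha_ik_i)_i. \tag{1}$$

When $d=2$, we identify $u_k$ with its coordinate along $(-k_2,k_1)$. Then $u_{-k}=\bar u_k$, and, summing over unordered pairs,

$$\dot u_k+\lambda_ku_k=\sum_{\{j,l\}:\,j+l=k}\frac{(j\times l)(\lambda_l-\lambda_j)}{\lambda_k}\,u_ju_l. \tag{2}$$

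A *flow* is a strong solution defined for all $t\ge0$. Let $V$ be the space of mean-zero, divergence-free $H^1$ fields, and let $\mathcal M\subseteq V$ be the set of initial states of flows. We use the following standard facts; see [11, 12] for background.

- $\mathcal M=V$ if $d=2$, and $\mathcal M$ is open and contains $0$ if $d=3$.
- Flows are analytic in $t>0$ and depend analytically on the initial state.
- Flows decay exponentially in every Sobolev norm.

Since every trajectory leads to $0$, the set $\mathcal M$ is connected.

**Definition 1.** Let $S$ be a finite set of wave vectors. Two flows are *indistinguishable from $S$* if their modes $u_l$, $l\in S$, agree on a nonempty open time interval. A flow is *observable from $S$* if no other flow is indistinguishable from it.

By analyticity, the measurements of indistinguishable flows agree for all $t$.

### 2.2 Koopman eigenfunctions

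The next two lemmas go back to Foias and Saut [11]. We include proofs to cover all boxes. The variable $\mu$ ranges over the discrete set of nonempty finite sums of the $\lambda_k$.

**Lemma 1.** *Every flow has an expansion $u_k(t)\sim\sum_\mu q_{k,\mu}(t)e^{-\mu t}$ as $t\to\infty$, valid in every Sobolev norm. The $q_{k,\mu}$ are polynomials, only finitely many are nonzero for each $\mu$, and*

$$\Big(\frac d{dt}+\lambda_k-\mu\Big)q_{k,\mu}=\sum_{j+l=k}\ \sum_{\mu'+\mu''=\mu}(q_{j,\mu'}\cdot l)P_kq_{l,\mu''}. \tag{3}$$

*Set $\xi_k(t)=q_{k,\lambda_k}(t)$ and $\xi_k=\xi_k(0)$. Then:*

*(a) The family $(\xi_k)$ determines the flow.*

*(b) Each $\xi_k$ is analytic on $\mathcal M$, and its differential at $0$ is $u\mapsto u_k$. A nonzero polynomial in finitely many $\xi_k$ and their conjugates, with no two indices opposite, is nonzero on an open dense subset of $\mathcal M$.*

**Proof.** Let $u=O(e^{-2\rho t})$, with $\rho>0$. If $u$ has an expansion with error $O(e^{-\Lambda t})$, the quadratic term has one with error $O(e^{-\Lambda't})$, where $\Lambda'\ge\Lambda+\rho$ may be chosen different from every $\mu$. Solve (3) for the explicit terms. In each of the finitely many modes with $\lambda_k<\Lambda'$, the remainder is a constant times $e^{-\lambda_kt}$, plus $O(e^{-\Lambda't})$. In the other modes it is $O(e^{-\Lambda't})$ by the semigroup estimate. Induction gives the expansion.

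(a) The $\xi_k$ determine the solution of (3). Hence the difference $w$ of two flows with the same $\xi_k$ decays faster than every exponential. Let $A$ be the Stokes operator and fix $t_0>0$. For $t\ge t_0$ we have $\|\dot w+Aw\|\le h(t)\|A^{1/2}w\|$ in the energy norm, with $h$ exponentially decaying. While $w\ne0$, the quotient $Q=\|A^{1/2}w\|^2/\|w\|^2$ satisfies $\dot Q\le h^2Q/2$, so it is bounded. Thus $\frac d{dt}\log\|w\|$ is bounded below. This forces $w(t_0)=0$ for every $t_0>0$.

(b) For small complex initial states, the estimates above are uniform. The constants obtained are therefore holomorphic, and $\xi_k=u_k(0)+O(\|u(0)\|_V^2)$. Any flow becomes small at some time $T$, and its $\xi_k$ are polynomials in those of $u(T)$. This proves analyticity on $\mathcal M$. A polynomial as in the statement does not vanish identically near $0$, and $\mathcal M$ is connected. ∎

Advancing the state by time $t$ replaces $\xi_k$ by $e^{-\lambda_kt}\xi_k(t)$. Thus $\xi_k$ is a generalized Koopman eigenfunction with eigenvalue $-\lambda_k$. Flows that are indistinguishable from $S$ have the same $q_{l,\mu}$ for all $l\in S$ and all $\mu$.

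### 2.3 A triangular representation

The recursion (3) has a unique polynomial solution for arbitrary complex data $(\xi_k)$. We call $\lambda_k-\mu$ a *divisor*. Solving (3) raises the degree in $t$ only at a *resonance*, where the divisor is zero.

**Lemma 2.** *(a) Each $q_{k,\mu}$ is a polynomial in $t$ and the data. A monomial with factors from $\xi_{j_1},\dots,\xi_{j_r}$ satisfies*

$$\sum_sj_s=k,\qquad\sum_s\lambda_{j_s}=\mu. \tag{4}$$

*(b) There are polynomials $H_{k,\mu}$ and $B_k$ such that $q_{k,\mu}(t)=H_{k,\mu}(\xi(t))$ and $\dot\xi_k(t)=B_k(\xi(t))$. Their monomials satisfy (4), with $\mu=\lambda_k$ and $r\ge2$ for $B_k$.*

*(c) If $d=2$, no monomial with $r\ge2$ occurs whose $j_s$ are all parallel, or whose $\lambda_{j_s}$ are all equal.*

**Proof.** Part (a) follows by induction on $\mu$. For (b), put $H_{k,\mu}(\xi)=q_{k,\mu}(0)$ and $B_k(\xi)=\dot\xi_k(0)$, and use the invariance of (3) under shifts of $t$. For (c), data supported on such wave vectors make the right side of (2) vanish. ∎

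## 3 Observability on Almost Every Box

Call a box *transcendental* if the ratios $L_i/L_1$, $i\ge2$, are algebraically independent over $\mathbb Q$. Almost every box is transcendental. On such a box, $\mu=\alpha\cdot n$ for a unique integer vector $n$. The second identity in (4) then splits into $\sum_sj_{s,i}^2=n_i$ for each $i$.

We assign a measured mode to each $k$ with $|k|_\infty\ge2$. After reflecting and relabeling the axes, write $k=(a,b,c)$ with $a\ge b\ge c\ge0$. The third coordinate is omitted when $d=2$. Put

$$l=\begin{cases}(1,1,\min(c,1)),&b\ge1,\\(1,-1,0),&b=0,\end{cases}\qquad n_i=k_i^2+k_i-l_i. \tag{5}$$

If a monomial of $q_{l,\alpha\cdot n}$ contains $\xi_k$, its other factors satisfy $\sum_sj_{s,i}(j_{s,i}+1)=0$. Their indices therefore lie in $\{0,-1\}^d$. Hence the part of $q_{l,\alpha\cdot n}$ involving $\xi_k$ is $M_k(t)\xi_k$, where $M_k$ is polynomial in $t$ and in the $\xi_j$ with $j\in\{0,-1\}^d$. We write $M_k$ as a matrix, using the last $d-1$ velocity components as coordinates.

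**Lemma 3.** *On a transcendental box, $\det M_k$ is a nonzero polynomial if $b\ge1$, and $\det\dot M_k$ is a nonzero polynomial if $b=0$.*

**Proof.** Rescale time so that $\alpha_2=1$, and index the recursion by $n$. Its coefficients are rational functions over $\mathbb Q$ of the remaining $\alpha_i$, which we may therefore treat as variables. Choose

$$\xi_{-e_1}=e_2,\qquad\xi_{-e_2}=\xi_{-e_3}=e_1,$$

and set all other data except $\xi_k$ to zero. Call the terms without $\xi_k$ the *background*, and the terms linear in $\xi_k$ the *perturbation*. We write the argument for $d=3$. For $d=2$, delete the third coordinate.

*The case $b=0$.* The relevant divisors are integer multiples of $\alpha_1$, so we may set $\alpha_1=\alpha_2$. The datum $\xi_{-e_3}$ plays no part, and the other two background modes do not interact, by (2). A factor $t$ arises only from the resonant step $k\to(a,-1,0)$, followed by $a-1$ steps $-e_1$. Apart from divisors, each step multiplies the planar part by a nonzero coefficient from (2), and the third component by $a$ or $-1$. Hence $\dot M_k$ is invertible.

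*The case $b\ge1$.* Let $\alpha_1\to\infty$. Group the terms into *layers* by the first coordinate $p$ of their wave vector. Regard each layer as a formal series in $x_2,x_3$, with its factor $e^{-\alpha_1n_1t}$ removed. For $p\ne0$, the projection in (1) changes the last two components by a relative amount $O(1/\alpha_1)$. Put $D_i=-\mathrm i\,\partial/\partial x_i$ and $z_i=e^{-\mathrm ix_i-\alpha_it}$.

Layer $0$ of the background is $(z_2+z_3)e_1$. In layer $-1$ of the background and layer $a$ of the perturbation, the divisors do not involve $\alpha_1$. In the limit, each of the last two components in these layers solves

$$\dot\phi+(\alpha_2D_2^2+\alpha_3D_3^2)\phi=p(z_2+z_3)\phi.$$

This equation separates. Layer $-1$ tends to $v=(D_2\theta,\theta,0)$, where $\theta=\theta_2(z_2)\theta_3(z_3)$. In layer $a$, the last two components tend to those of the freely decaying mode $k$, multiplied by $\varphi_2(z_2)\varphi_3(z_3)$. The coefficients of $\theta_i=1-tz_i+\cdots$ are affine in $t$. Those of $\varphi_i=1+\cdots$ are constant to the order needed. In particular,

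$$\theta_2=1-tz_2+\Big(\frac t2-\frac14\Big)z_2^2+\cdots,\qquad\varphi_2=1-\frac a{2b}z_2+\cdots. \tag{6}$$

The last two components of the self-interaction of $v$ vanish, since $-(D_2\theta)\theta+\theta D_2\theta=0$. The divisors in layer $-m$ are $\alpha_1(m^2-m)+O(1)$. By induction, that layer is $O(\alpha_1^{-m})$ for $m\ge2$.

In layer $a-m$ of the perturbation, $1\le m<a$, the divisors are $-\alpha_1m(2a+1-m)+O(1)$. This layer is therefore $O(\alpha_1^{-m})$, and its leading part comes only from $m$ successive interactions with $v$.

Let $(W_2,W_3)$ be the last two components in layer $p$. The first component is $-(D_2W_2+D_3W_3)/p$. By (1), interaction with $v$ sends $W_3$ to

$$T_pW_3=\theta D_2W_3+p(D_2\theta)W_3=\theta^{1-p}D_2(\theta^pW_3).$$

If $W_3=0$, it sends $W_2$ to $(1+1/p)T_pW_2$. Moreover, $T_2T_3\cdots T_a=\theta^{-1}D_2^{a-1}\theta^a$. So $\alpha_1^{a-1}M_k$ tends to a triangular matrix whose diagonal entries are nonzero multiples of $G_2G_3$, where

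$$G_2=[z_2^{b-1}]\ \theta_2^{-1}(b-z_2\partial_{z_2})^{a-1}(\theta_2^a\varphi_2),\qquad G_3=[z_3^{c-l_3}]\ \theta_3^{a-1}\varphi_3.$$

Here brackets denote coefficient extraction. The coefficient of $t^{c-l_3}$ in $G_3$ is $\pm\binom{a-1}{c-l_3}\ne0$. The coefficient of $t^{b-1}$ in $G_2$ is

$$\sum_{i<b}(-1)^i\binom ai(b-i)^{a-1}.$$

This Eulerian number counts the permutations of $a-1$ letters with $b-1$ ascents [13]. It is positive if $b<a$.

If $b=a$, we use the next coefficient. Substitute $t=-1/\epsilon$ and $z_2=\epsilon s$ in (6). Up to $O(\epsilon^2)$,

$$\theta_2^{-1}=\frac1{1+s}+\frac{\epsilon s^2}{2(1+s)^2},\qquad\theta_2^a\varphi_2=(1+s)^a-\frac\epsilon2\sum_iF_is^i,$$

where $\sum F_is^i=as^2(1+s)^{a-1}+s(1+s)^a$. The coefficient of $t^{a-2}$ in $G_2$ is thus $\pm(\Sigma_1-\Sigma_2)/2$, with

$$\Sigma_1=\sum_{i\le a-3}(-1)^i\binom ai(a-2-i)(a-i)^{a-1},\qquad\Sigma_2=\sum_{i\le a-1}(-1)^iF_i(a-i)^{a-1}.$$

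Extended over all $i$, both sums are finite differences of polynomials and equal $a!$. Removing the added terms gives $\Sigma_1=a!-(-1)^aa$ and $\Sigma_2=a!-a-1$. Their difference is odd, so $G_2\ne0$. ∎

**Theorem 1.** *Let the box be transcendental, and let $S=\{l:|l|_\infty=1\}$. This amounts to $8$ real measurements if $d=2$, and to $52$ if $d=3$.*

*(a) If $d=3$, the states whose flows are observable from $S$ form a residual subset of $\mathcal M$.*

*(b) If $d=2$, every flow with $\xi_{e_1}\xi_{e_2}\ne0$ is observable from $S$. This condition is open and dense.*

**Proof.** Suppose that none of the determinants in Lemma 3 vanishes identically in $t$ for the flow $u$. By Lemmas 1(b) and 3, this holds on a residual set. Let $u'\ne u$ be indistinguishable from $u$. Then $\xi_j=\xi_j'$ for $|j|_\infty=1$.

By Lemma 1(a), some $k$ has $\xi_k\ne\xi_k'$. Choose it to minimize first $\sum_i\max(|k_i|,1)$ and then $|k|_1$. Take $l,n$ from (5). If $\xi_j$ occurs in $q_{l,\alpha\cdot n}$, then (4) gives

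$$j_i^2+|l_i-j_i|\le n_i\quad\text{for all }i.$$

If $b\ge1$, this forces $j_i=k_i$ or $|j_i|<k_i$ for each $i$. By minimality, $\xi_j=\xi_j'$ unless $j=k$. Hence $M_k(t)(\xi_k-\xi_k')\equiv0$, a contradiction.

If $b=0$, the only other index at which the data can differ is $k-e_2$. It occurs only together with $a-1$ factors from $\xi_{-e_1}$. No resonance is involved, so these terms are independent of $t$. Hence $\dot M_k(\xi_k-\xi_k')=0$, again a contradiction. This proves (a).

For (b), we check the determinants when $\xi_{e_1}\xi_{e_2}\ne0$. If $b=0$, then $\dot M_k$ is a nonzero constant times $\xi_{-e_1}^{a-1}\xi_{-e_2}$. If $b\ge1$, Lemmas 2 and 3 give

$$M_k(t)=\xi_{-e_1}^{a-1}\xi_{-e_2}^{b-1}\,R\!\left(\frac{\xi_{(-1,-1)}(t)}{\xi_{-e_1}\xi_{-e_2}}\right)$$

for a nonzero polynomial $R$. Since $\alpha_1\ne\alpha_2$, equation (2) shows that the argument of $R$ is a nonconstant affine function of $t$. ∎

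## 4 Discrete Symmetries, Repeated Eigenvalues, and Observability

In §4.1 and §4.2 the box is a square, and time is scaled so that $\lambda_k=|k|^2$. The exponents no longer separate the coordinates, so the argument of §3 fails.

Write $X=\xi_{e_1}$ and $Y=\xi_{e_2}$. We will assume

$$XY\,\big(\bar Y\xi_{(1,1)}+Y\xi_{(1,-1)}\big)\big(\bar X\xi_{(1,1)}+X\xi_{(-1,1)}\big)\ne0. \tag{7}$$

This condition is open and dense by Lemma 1(b). It involves only the limits of $e^{|k|^2t}u_k(t)$ for $|k|^2\le2$.

### 4.1 Growth of the Koopman coordinates

Call the eight vectors with $|k|^2=5$ *knights*, and the four with $|k|=1$ *units*. Define

$$D(k)=0,\,0,\,1,\,2\quad\text{for }|k|^2=1,\,2,\,4,\,5,\qquad D(k)=\frac{3|k|^2-9}5\quad\text{for }|k|^2\ge8.$$

**Lemma 4.** *Every flow satisfies $\deg\xi_k(t)\le D(k)$. Under (7), the degree is exactly two at every knight.*

**Proof.** By Lemma 2, $\xi_k(t)$ is constant for $|k|^2\le2$. Equation (2) gives

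$$\dot\xi_{(2,0)}=\tfrac15X\big(\bar Y\xi_{(1,1)}+Y\xi_{(1,-1)}\big),\qquad\dot\xi_{(0,2)}=\tfrac15Y\big(\bar X\xi_{(1,1)}+X\xi_{(-1,1)}\big),$$

and $\dot\xi_{(2,1)}=-\frac65Y\xi_{(2,0)}(t)+\text{const}$. The other knights follow by symmetry. This proves the claims for $|k|^2\le5$.

Call $k$ *large* if $N=|k|^2\ge8$. Put $\sigma(k)=3N-5\deg\xi_k(t)$, counting the zero polynomial as degree zero. For $N=1,2,4,5$ we have $\sigma\ge3,6,7,5$. We prove by induction on $N$ that large vectors have $\sigma\ge9$, and that large vectors on a coordinate axis have $\sigma\ge11$.

Suppose $k$ is large and $\xi_k(t)$ is not constant. Then some monomial of $B_k$ satisfies $\sigma(k)\ge\Sigma-5$, where $\Sigma=\sum_s\sigma(j_s)$. We may assume $\Sigma\le15$. By (4), the indices of a monomial with two factors are orthogonal.

If no factor is large, then $N\le\Sigma$, so $N\in\{8,9,10,13\}$. The degrees of the factors sum to at most $2,2,3,5$, respectively. Here the splitting $9=5+4$ is excluded by orthogonality, and $10=5+5$ by Lemma 2(c). So $\Sigma\ge14,17,15,14$, which suffices.

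Otherwise there is exactly one large factor, with index $j$. The remaining factors are of one of three types.

1. One unit. Then $j$ lies on an axis, $k$ does not, and $\Sigma\ge14$.
2. Two units, or one vector of squared length two. Then $\Sigma\ge15$.
3. One knight. Then $\Sigma\ge14$.

Thus $\sigma(k)\ge9$.

Now let $k=(a,0)$ with $a\ge3$, and put $J=k-j$. Then $2aJ_1=|J|^2+m$, where $m=2$ in type 2 and $m=5$ in type 3. The only possibility is type 3 with $a=5$ and $|j|^2=20$. It remains to show that $\sigma(j)\ge11$. If not, the same classification applies to $j$. Since $15$ and $19$ are not sums of two squares, it gives a vector $(\pm3,\pm3)$ with $\sigma\le9$. That vector would need a monomial of type 1 or 3. Type 1 is impossible because $17$ is not a square. Type 3 is impossible because $J\cdot(\pm3,\pm3)=5$ has no integer solution. ∎

Introduce the norm

$$\|k\|=\max\big(|k|_\infty/2,\ |k|_1/3\big),\qquad |k|/\sqrt5\le\|k\|\le|k|/2.$$

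Its unit ball is the octagon whose vertices are the knights. The eight *rays* through the knights bound eight open *cones*. Four cones are *axial*, containing a coordinate half-axis, and four are *diagonal*.

Fix an irrational $\gamma\in(1.5,1.501)$, and put $\beta=5-2\gamma$ and $\delta=1-\beta/3<0.34$. Give a term $P(t)e^{-Nt}$ the *weight* $N-\gamma\deg P$. The weight determines both $N$ and $\deg P$.

The weight of $\xi_j(t)e^{-|j|^2t}$ is at least $C(j)=|j|^2-\gamma D(j)$. For $|j|^2=1,2,4,5$ this equals $1,\ 2,\ 4-\gamma,\ \beta$. For large $j$ it exceeds $0.099|j|^2+2.7$, which exceeds $|j|$. Consequently,

$$C(j)\ge\beta\|j\|,\quad\text{with equality only for knights.} \tag{8}$$

### 4.2 Observability on the square

Let $S=\{l:\|l\|\le3\}$. Suppose that two distinct flows are indistinguishable from $S$. The polynomials $\eta_k=\xi_k(t)-\xi_k'(t)$ vanish for $k\in S$, but not for all $k$. When $\eta_k\ne0$, define

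$$U(k)=|k|^2-\gamma\deg\eta_k+\beta\|k\|+\begin{cases}\delta,&k\text{ on a ray},\\0,&\text{otherwise}.\end{cases}$$

Since $U(k)\ge C(k)\to\infty$, this function attains a minimum $U_*$.

We expand differences of monomials by telescoping. Each resulting term has one factor $\eta_k$, and its other factors are $\xi_{j_s}(t)$ or $\xi'_{j_s}(t)$. We call the $j_s$ its *steps*.

**Lemma 5.** *Each cone contains at most two minimizers of $U$. If there are two, they are mirror images in its bisector. If a ray contains a minimizer, it contains only one, and no diagonal cone contains any.*

**Proof.** We first show that

$$\|k\|-\|k'\|\le0.51\,\|k'-k\|\quad\text{whenever }|k'|\ge|k|. \tag{9}$$

As a function of the angle, $\|k\|/|k|$ has Lipschitz constant $1/(2\sqrt5)$ and oscillation less than $1/(8\sqrt5)$. If $\psi$ is the angle between $k$ and $k'$, the left side of (9) is therefore at most $|k|\min(\psi,\frac14)/(2\sqrt5)$. Also $\sqrt5\,\|k'-k\|\ge2|k|\sin(\psi/2)$. These bounds give (9).

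Next, let $k'$ be a minimizer with $\eta_{k'}$ nonconstant. We claim that one coordinate of $k'$ is $\pm1$. Some term of $B_{k'}(\xi(t))-B_{k'}(\xi'(t))$ has degree at least $\deg\eta_{k'}-1$. Let it have factor $\eta_k$ and steps $j_s$. Put $T=\sum C(j_s)$ and $\Delta=\|k\|-\|k'\|$. We have $|k'|^2=|k|^2+\sum|j_s|^2$, and $U(k')\le U(k)$ gives

$$T-\gamma\le\beta\Delta+\delta\,\mathbf 1_{\{k\text{ on a ray}\}}.$$

If there is a single unit step, it is orthogonal to $k$, and the claim follows. Otherwise $T\ge\beta$, so $T-\gamma>\delta$ and $\Delta>0$. On a ray we would have $\|k\|=|k|/\sqrt5<\|k'\|$, so $k$ is not on a ray. By (8) and (9), $T-\gamma\le\beta\Delta\le0.51\,T$. Hence $T<3.1$, which leaves two cases.

- If $T\in\{3,1+\beta\}$, then $0.74<\Delta<0.77$. This is impossible because $6\Delta\in\mathbb Z$.
- Otherwise there is one step with $|j|^2\le5$, or there are two unit steps. Then (4) makes $J=k'-k$ nonzero and orthogonal to $k$. So $k$ lies on an axis or a diagonal. Reflection gives $\|k+J\|=\|k-J\|$, and convexity gives $\Delta\le0$, a contradiction.

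This proves the claim. Since minimizers lie outside $S$, those of positive degree lie in axial cones.

Because $\beta$ is irrational, the minimizers of degree zero in a cone share both $|k|^2$ and $\|k\|$. There are at most two, and they are mirror images.

Suppose instead that a cone contains a minimizer of positive degree, say $(a,\pm1)$ with $a>0$. All minimizers in that cone share $|k|^2+\frac52k_1$ and $k_1+\deg\eta_k$. One of degree zero would have $k_1>a$, making the first quantity too large. So the only possible minimizers there are $(a,1)$ and $(a,-1)$.

Finally, a minimizer $mK$ on the ray of a knight $K$ has degree zero. Thus $U_*=5m^2+1+\beta(m-\frac13)$, which determines $m$. A minimizer in a diagonal cone would have $|k|^2=5m^2+1$ and $\|k\|=m-\frac13$. This contradicts $|k|\le\sqrt5\,\|k\|$. ∎

**Theorem 2.** *On the periodic square, for every viscosity, each flow satisfying the open dense condition (7) is observable from*

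$$S=\{l\ne0:\ |l|_\infty\le6,\ |l|_1\le9\}.$$

*This set amounts to $144$ real measurements.*

**Proof.** Suppose otherwise, and keep the notation above. For $l\in S$, the expansion of $u_l-u_l'$ is zero. By Lemma 2(b), it is a sum of constant multiples of terms

$$\eta_k(t)\prod_s\xi_{j_s}(t)\;e^{-(|k|^2+\sum|j_s|^2)t},\qquad k+\sum_sj_s=l,$$

where some factors may be primed. We show that every term has weight at least $U_*-\beta\|l\|$. We then find an $l$ for which the terms of exactly that weight do not cancel.

*Step 1: the terms of least weight.* If $k$ is not on a ray, the bound follows from (8) and the triangle inequality. Suppose that $l$ lies in the cone bounded by the knights $K_1,K_2$. Equality then holds exactly when $k$ is a minimizer and every step is $-K_1$ or $-K_2$. In that case $k$ lies in the same cone.

If $k$ is on a ray, we may take $k=mK$ with $K=(2,1)$. The functionals $\ell_+(j)=(j_1+j_2)/3$ and $\ell_-(j)=j_1/2$ are bounded by the norm and agree with it at $k$. Therefore

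$$E:=\sum_sC(j_s)+\beta\|l\|-\beta\|k\|\ \ge\ \sum_s\big(C(j_s)+\beta\ell_\pm(j_s)\big),$$

and every summand is nonnegative. For $\ell_+$, the summand is $0$ at $-(2,1)$ and $-(1,2)$. It is $\delta$ at $-e_1$ and $-e_2$, and exceeds $0.4$ elsewhere. For large $j$, the last assertion follows from

$$0.099|j|^2+2.7-\tfrac{2\sqrt2}3|j|>0.4.$$

For $\ell_-$, the summand exceeds $0.99$ at $-(1,2)$ and $-e_2$.

By Lemma 2(c), the steps are not all equal to $-K$. Hence $E\ge\delta$, which is the required bound. Equality holds exactly when one step is $-e_1$, all others are $-K$, and $l=rK-e_1$ with $r\ge1$.

In all cases of equality, the steps are measured modes. Their polynomials agree for the two flows, and their leading coefficients are nonzero by (7) and Lemma 4.

*Step 2: no minimizer lies on a ray.* Suppose that $mK$ is one, so $m\ge4$. Put $l_r=rK-e_1$. By Step 1 and Lemma 5, only $mK$ contributes at the least weight to the measured modes $l_2=(3,2)$ and $l_3=(5,3)$. So $h_2=h_3=0$, where $h_r$ is the coefficient of $\xi_{mK}\xi_{-e_1}\xi_{-K}^{m-r}$ in the corresponding $H_{l_r,\mu}$.

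Compute $h_r$ from (2) and (3), with data supported on these three indices. Let $g_i$ be the coefficient of $\xi_{-e_1}\xi_{-K}^i$ in the mode $-e_1-iK$. Since $|e_1+iK|^2=5i^2+4i+1$, neither an interaction coefficient nor a divisor vanishes along this chain. Thus every $g_i$ is nonzero. The divisors at the modes $l_r$, $1\le r\le m$, are negative, so no resonance occurs.

The equation for $h_2$ has two terms on its right side. One is a multiple of $h_3$. The other comes from the interaction of $mK$ with $-e_1-(m-2)K$. These vectors are not parallel and have different lengths, so this term is a nonzero multiple of $g_{m-2}$. This contradicts $h_2=h_3=0$.

*Step 3: no minimizer lies in a cone.* Suppose that $k=xK_1+yK_2$ is one, with $x,y>0$. Let $\kappa_i\ne0$ be the coefficient of $t^2$ in $\xi_{-K_i}(t)$. By (2), knights do not interact with each other. The contribution of $k$ to a mode $l$ in the cone is therefore the leading coefficient of $\eta_k$, times a sum $G(k,l)$ over paths with steps $-K_1,-K_2$. Each path counts with the product of its edge values. The edge from $p+K_i$ to $p$ has value

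$$\kappa_i\,\frac{(p\times K_i)\,(|p+K_i|^2-5)}{|p|^2\,\big(|p|^2-|k|^2-5(\|k\|-\|p\|)\big)}. \tag{10}$$

All these vertices lie in the open cone, whose angle is acute. So $|p|<|k|$ and $|p+K_i|^2>5$, and $p\times K_i$ has a fixed nonzero sign for each $i$. Paths with the same endpoints use each step equally often, so they cannot cancel.

Let $l_0=x_0K_1+y_0K_2$, where $x_0,y_0\in(0,1]$ are congruent to $x,y$ modulo $1$. Then $l_0\in S$ and $G(k,l_0)\ne0$. Another minimizer must therefore contribute to $l_0$. By Lemma 5 it is $k^*=yK_1+xK_2$, and so $x_0=y_0$. We may assume $x>y$.

The edge values (10) are the same for $k$ and $k^*$. The modes $l_0+K_1$ and $l_0+K_2$ belong to $S$, so cancellation at both requires

$$G(k,l_0+K_1)\,G(k^*,l_0+K_2)-G(k,l_0+K_2)\,G(k^*,l_0+K_1)=0.$$

We use the path-switching argument of Lindström, Gessel and Viennot [14, 15]. Every pair of paths counted by the second product meets. Exchanging their tails at the first meeting cancels these pairs against the intersecting pairs in the first product. The left side is thus the sum over vertex-disjoint pairs in the first product.

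Such a pair exists, because the two paths can stay on opposite sides of the bisector. All these pairs have the same complex argument, so the sum is nonzero. This contradiction completes the proof. ∎

### 4.3 Role of symmetry in the measurements

Translation by $(\pi,\pi)$ multiplies $u_k$ by $(-1)^{k_1+k_2}$. It preserves both the dynamics and the modes $(\pm1,\pm1)$, so it is a symmetry of the kind that obstructs observability in [1]. For a generic flow, it is the only obstruction.

**Theorem 3.** *On a transcendental rectangle, let $u$ be a flow with $XY\ne0$. A flow is indistinguishable from $u$ from $S=\{(1,1),(1,-1)\}$ if and only if it is $u$ or its translate by $(\pi,\pi)$.*

**Proof.** Sufficiency was just noted. For necessity, put $\kappa=(\alpha_2-\alpha_1)/(\alpha_1+\alpha_2)\ne0$. Applying (2) and (3) successively gives the following coefficients of $t$ in $q_{k,\alpha\cdot n}$.

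| $k$ | $n$ | coefficient of $t$ |
|---|---|---|
| $(1,1)$ | $(1,1)$ | $\kappa XY$ |
| $(-1,1)$ | $(1,1)$ | $-\kappa\bar XY$ |
| $(2,1)$ | $(2,1)$ | $\dfrac{\kappa\alpha_2X^2Y}{2\alpha_1(4\alpha_1+\alpha_2)}$ |
| $(0,1)$ | $(2,1)$ | $\kappa X\bar XY/\alpha_1$ |
| $(1,1)$ | $(3,1)$ | $-\dfrac{\kappa(\alpha_2^2+3\alpha_1\alpha_2-8\alpha_1^2)\,X^2\bar XY}{4\alpha_1^2(\alpha_1+\alpha_2)(4\alpha_1+\alpha_2)}$ |

The measurements therefore determine $XY$, $\bar XY$ and $X^2\bar XY$. These determine $(X,Y)$ up to a common sign. After translating the second flow if necessary, the two flows have the same $\xi_j$ for $|j|_\infty=1$. From that point on, the proof of Theorem 1(b) uses only the modes $(\pm1,\pm1)$. It shows that the flows coincide. ∎

## 5 Illustrative Examples

*Example 1.* On the square, every field supported on a circle $|k|^2=N$ evolves by the linear equation. These circles contain arbitrarily many lattice points. Any finite set of linear measurements therefore confuses some nonzero flow with the fluid at rest. On any box, a shear flow of high wave number does the same for a finite set of modes. So Theorems 1 and 2 cannot hold for all states.

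*Example 2.* On the square, take $u_k(0)=r\in\mathbb R$ for $|k|^2\le2$, and $u_k(0)=0$ otherwise. By Lemma 1(b), the expression in (7) is analytic in $r$ and equals $4r^6+O(r^7)$. The flow is thus observable from the same $144$ measurements for all amplitudes outside a discrete set, including arbitrarily large ones.

*Example 3.* The hidden modes $(8,1)$ and $(7,4)$ share the Koopman eigenvalue $-65$. Three knight steps carry the first to $(2,0)$ and the second to $(1,1)$. Each contributes a multiple of $t^6e^{-80t}$, but to a different measured mode.

## 6 Concluding Remarks

For the unforced Navier–Stokes equations on the square, unbounded multiplicity prevents recovery from a fixed finite set of modes only on a nowhere dense set of states. In the setting of Theorem 3, a shared symmetry affects generic states and accounts for all of their ambiguity. Both conclusions use the algebraic relations among Koopman eigenfunctions, which a rank test on the lifted linear system does not see.

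These are uniqueness results for exact measurements, and they provide no stability estimate. They do not cover forced flows, the three-dimensional cube, or non-square rectangles with algebraic side ratio. The numbers $52$ and $144$ are not claimed to be minimal.
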